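# Generic existence of optimal scalar controls in the principal part of elliptic systems

Claude

*Autonomous unpublished manuscript*

We consider optimal control problems for strongly monotone quasilinear elliptic systems whose principal part is affine in a scalar control. This includes the layout of any two linear conducting or elastic materials. The control set is an arbitrary compact set of reals, and the cost may be nonconvex in the control and in the gradient of the state. We assume natural growth, Lipschitz derivatives, and that the lower order terms depend on the control only where the principal part does. We prove that the original, unrelaxed problem has a solution once the cost is perturbed by $\int H\cdot\nabla u\,dx$, for every $H$ in a dense $G_\delta$ set of continuous fields. The dimension and the number of equations are arbitrary. In particular, for a generic target the least squares gradient problem for two conductors is solved by a classical design, where earlier results gave only laminates. The theorem fails for $C^1$ fields, and it fails for a vector control with three values.

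## 1. Introduction

Problems with controls in the principal part of an elliptic operator often have no solution (Murat, 1977). The usual remedy is to extend them by convexification or by homogenization, see Allaire (2002) and Casado-Díaz (2022). Raitums (1994) related convexification to the maximum principle and showed that it can change the price of a problem for $m\ge n$ equations in $n$ variables. Homogenization preserves the price, but for most systems and most gradient dependent costs the extended problem is not known explicitly. Classical solutions are regarded as exceptional and are known mainly in symmetric situations, see Grbac, Ivec and Vrdoljak (2026).

One may ask instead whether the original problem is solvable for most data. This is well understood if one may perturb the cost *of the control*: see Baranger (1973), Bidaut (1975), Lemma 3.1 in Raitums (1994), and Domínguez Corella and Wachsmuth (2023). Such a perturbation acts directly on oscillations of the control.

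A perturbation of the *target* acts only on the state. For one equation, two isotropic conductors and the cost $\int|\nabla u-\nabla u_d|^2dx$, Tartar (1994) proved that minimizing sequences of states converge strongly for a dense $G_\delta$ set of targets $u_d$; see also Lipton and Velo (2002). This does not give an optimal control, because the materials can form fine layers parallel to $\nabla u$ without disturbing the state. What one obtains is a solution of the convexified problem. For linear problems with the control on the right-hand side, density of targets with discrete-valued optimal controls was shown by Clason, Tameling and Wirth (2021).

We prove that, generically, the remaining layers disappear too. The result covers general systems and costs, whether or not convexification preserves the price. Its proof uses no description of the $G$-closure.

The idea is to tilt the layers by a small angle $t$. With alternating signs of the tilt, this changes the state by order $t$ at a cost of order $t^2$. A small perturbation of the target rewards this change, and the reward can be collected only by changing the mean value of the control at the scale of the layers. Each such step uses up some stability of the minimum. The main estimate, Lemma 5.1, says that the gain can be made an arbitrarily large multiple of the loss.

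Section 2 states the theorem, Sections 3–5 prove it, and Section 6 gives applications and two counterexamples.

## 2. The general case

Let $\Omega\subset R^n$ be a bounded domain and let $\mathbb M$ be the Euclidean space of $m\times n$ matrices. We write $\|\cdot\|$ for the norm in $L_2(\Omega)$. Let $W=\overset{\circ}{W}{}^1_2(\Omega;R^m)$, with $\|u\|_W=\|\nabla u\|$. Let $K\subset R$ be compact, let $\Lambda\subset R$ be closed, and suppose that the set of admissible controls

$$\mathcal S=\Big\{\sigma:\Omega\to K\ \text{measurable}:\ \int_\Omega\sigma\,dx\in\Lambda\Big\}$$

is not empty. Define $\mathbf A(\sigma):W\to W^*$ by

$$\mathbf A(\sigma)u=-\operatorname{div}A(x,\sigma,\nabla u)+a(x,\sigma,u,\nabla u),\qquad A(x,s,\zeta)=A_0(x,\zeta)+sB(x,\zeta).$$

For $H\in L_2(\Omega;\mathbb M)$ the problem $P(H)$ is

$$J_H(\sigma,u)=\int_\Omega[g(x,\sigma,u,\nabla u)-H\cdot\nabla u]\,dx\to\min,$$

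$$\sigma\in\mathcal S,\quad u\in W,\quad \mathbf A(\sigma)u=0.$$

Its price, that is the infimum, is denoted by $V(H)$. With $z=(u,\zeta)$, our assumptions are as follows.

1°. The functions $A_0,B,a,g$ are measurable in $x$ and differentiable in $z$. They and their $z$-derivatives are continuous in $(s,z)$. The derivatives are Lipschitz in $z$, uniformly in $x\in\Omega$ and $s\in K$.

2°. The $z$-derivatives of $A_0,B,a$ are bounded. At $z=0$ the sum $|A_0|+|B|+|a|+|g_z|+|g|^{1/2}$ has a majorant in $L_2(\Omega)$ independent of $s$.

3°. There is $c_0>0$ such that

$$\langle\mathbf A(\sigma)u-\mathbf A(\sigma)v,u-v\rangle\ge c_0\|u-v\|_W^2\qquad(\sigma\in\mathcal S,\ u,v\in W),$$

$$A_\zeta(x,s,\zeta)[p\otimes\xi]\cdot(p\otimes\xi)\ge c_0|p|^2|\xi|^2\qquad(s\in K,\ p\in R^m,\ \xi\in R^n).$$

4°. If $B(x,\zeta)=0$, then $a(x,s,u,\zeta)$ does not depend on $s$.

REMARK 2.1. For two materials with laws $A_0,A_1$, affine dependence is no restriction: take $K=\{0,1\}$ and $B=A_1-A_0$. The set $\Lambda$ then expresses a volume constraint. Loads from $W^*$ are included in $A_0$.

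REMARK 2.2. The operators $\mathbf A(\sigma)$ are uniformly Lipschitz and strongly monotone. Hence every $\sigma\in\mathcal S$ has a unique state $u(\sigma)$, the states are bounded in $W$, and

$$\|u(\sigma)-v\|_W\le c_0^{-1}\|\mathbf A(\sigma)v\|_{W^*}\qquad(v\in W).\tag{1}$$

We abbreviate $J_H(\sigma)=J_H(\sigma,u(\sigma))$.

A Young measure is a measurable family $\nu=(\nu_x)_{x\in\Omega}$ of probability measures on $K$. We denote its mean by $\bar\nu(x)$ and its variance by $\operatorname{var}\nu(x)$. With the weak* topology of $L_1(\Omega;C(K))^*$, Young measures form a compact metrizable space $\mathcal Y$. A control $\sigma$ is identified with $(\delta_{\sigma(x)})$. Averaging in $s$ defines $\mathbf A(\nu)$ and $J_H(\nu,u)$, and $J_H$ is continuous on $\mathcal Y\times W$.

DEFINITION 2.1. *The convexified problem is to minimize $J_H(\nu,u)$ over all $(\nu,u)\in\mathcal Y\times W$ with $\mathbf A(\nu)u=0$ and $\int_\Omega\bar\nu\,dx\in\Lambda$.*

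THEOREM 2.1. *Let 1°–4° hold, and let $X$ be a Banach space with continuous embeddings $C(\bar\Omega;\mathbb M)\subset X\subset L_2(\Omega;\mathbb M)$. For every $H$ in a dense $G_\delta$ subset of $X$ the following statements are true.*

*(a) The problem $P(H)$ has an optimal control $\sigma\in\mathcal S$.*

*(b) All optimal controls have the same state $u_H$, and the states of every minimizing sequence converge to $u_H$ strongly in $W$.*

*(c) Let $\Omega_H=\{x:B(x,\nabla u_H(x))\ne0\}$. Every minimizing sequence of controls has a subsequence which converges in $L_2(\Omega_H)$ to an optimal control.*

*(d) If $m<n$, the optimal control is unique on $\Omega_H$. It solves the convexified problem, and every solution of that problem coincides with it on $\Omega_H$.*

COROLLARY 2.1. *Let 1°–4° hold. For the cost $\int_\Omega[|\nabla u-\nabla u_d|^2+g(x,\sigma,u,\nabla u)]\,dx$, statements (a)–(d) hold for every target $u_d$ in a dense $G_\delta$ subset of $W$.*

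## 3. Limits of admissible pairs

Let $\mathcal X$ be the closure of $\{(\sigma,u(\sigma)):\sigma\in\mathcal S\}$ in $\mathcal Y\times W$, where $W$ has the norm topology. Then $V(H)=\inf_{\mathcal X}J_H$. A pair in $\mathcal X$ at which this infimum is attained is called optimal.

The lemmas of this section are versions of known facts. We use the identity

$$\int_\Omega\Theta\nabla w\cdot\nabla v\,dx=-\int_\Omega w\sum_{i,l}\partial_l\Theta_{il}\,\partial_iv\,dx.\tag{2}$$

It holds for a smooth skew-symmetric matrix field $\Theta$, a Lipschitz function $w$ with compact support, and $v\in W_2^1(\Omega)$.

LEMMA 3.1. *Let $\nu\in\mathcal Y$ and let $\xi:\Omega\to R^n$ be measurable, with $1\le|\xi|\le2$. There are measurable $\sigma_j:\Omega\to K$ with $\sigma_j\to\nu$ and $\int\sigma_j\,dx=\int\bar\nu\,dx$ such that the following holds for every $F\in L_2(\Omega;C(K;\mathbb M))$ with $\int F(x,s)\,d\nu_x(s)=0$.*

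*(i) If $F=f\otimes\xi$ with $f$ bounded, there are Lipschitz maps $w_j$ with compact support in $\Omega$ such that $w_j\to0$ uniformly, $|\nabla w_j|\le6\sup|f|$, and $\|\nabla w_j-F(\cdot,\sigma_j)\|\to0$.*

*(ii) If $F\xi=0$, then $\operatorname{div}F(\cdot,\sigma_j)\to0$ in $W^*$.*

PROOF. For each dyadic cube $Q\subset\Omega$ of side $2^{-j}$, let $\nu_Q$ and $\xi_Q$ be the averages over $Q$. Choose a 1-periodic function $S_Q:R\to K$ with distribution $\nu_Q$. Choose $\varphi_Q\in C_0^\infty(Q;[0,1])$ equal to 1 outside a subset of $Q$ of measure $|Q|/j$. Put $\omega_j=j(1+\max_Q\sup|\nabla\varphi_Q|)$. Let $\sigma_j(x)=S_Q(\omega_j\xi_Q\cdot x)$ on $Q$, and let $\sigma_j$ be constant outside the cubes.

For $f$ as in (i), let $f_Q(s)$ be its average over $Q$ and let $f_Q^\circ=f_Q-\int f_Q\,d\nu_Q$. The primitive $T_Q(y)=\int_0^yf^\circ_Q(S_Q(y'))\,dy'$ is periodic and bounded by $2\sup|f|$. Put

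$$w_j=\omega_j^{-1}\sum_Q\varphi_Q\,T_Q(\omega_j\xi_Q\cdot x).$$

On $Q$, its gradient differs from $\varphi_Qf_Q^\circ(\sigma_j)\otimes\xi_Q$ by at most $2\sup|f|/j$. For almost every $x$, as $Q$ shrinks to $x$, we have $\xi_Q\to\xi(x)$, $\nu_Q\to\nu_x$ weakly, and $f_Q\to f(x,\cdot)$ uniformly on $K$. This proves (i). It also shows that $f(\cdot,\sigma_j)\rightharpoonup0$ for every bounded $f$ of zero mean, so $\sigma_j\to\nu$.

In (ii), after cutting off the set where $\max_s|F|$ is large, we may assume that $F$ is bounded. Each row of $F$ is a finite sum of terms $f(x,s)e(x)$, where $f$ and $e$ are bounded, $f$ has zero mean, and $e\perp\xi$. We have $fe=\Theta(f\xi)$ with $\Theta=(e\otimes\xi-\xi\otimes e)/|\xi|^2$. Replace $f(\cdot,\sigma_j)\xi$ by the gradient given by (i), approximate $\Theta$ in $L_2$ by smooth skew-symmetric fields, and use (2). This gives (ii).

Finally, replace $\sigma_j$ by $\max K$ or by $\min K$ on a set $\Omega\cap\{x_1<c_j\}$, chosen so that $\int\sigma_j\,dx=\int\bar\nu\,dx$. This change tends to zero in $L_1$, so all the conclusions persist. ■

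The rank condition below is the mechanism of Example 3.1 in Raitums (1994); compare Garroni and Nesi (2004).

LEMMA 3.2. *A pair $(\nu,u)$ belongs to $\mathcal X$ if and only if $\mathbf A(\nu)u=0$, $\int\bar\nu\,dx\in\Lambda$, and $\operatorname{var}\nu=0$ almost everywhere on the set where $B(x,\nabla u)$ has rank $n$.*

PROOF. Write $B=B(x,\nabla u)$. If $\sigma_j\to\nu$ and $f_j=\sigma_j-\bar\nu$, compactness of the embedding $L_2\subset W^*$ gives

$$\mathbf A(\sigma_j)u-\mathbf A(\nu)u+\operatorname{div}(f_jB)\to0\quad\text{in }W^*.\tag{3}$$

Suppose the three conditions hold. Choose a measurable unit field $\xi$ with $B\xi=0$ where $\operatorname{var}\nu>0$, and take $\sigma_j$ from Lemma 3.1. On the set $\{\operatorname{var}\nu=0\}$ we have $f_j\to0$ in measure. Together with (ii), this gives $\operatorname{div}(f_jB)\to0$. By (3) and (1), $u(\sigma_j)\to u$.

Conversely, let $(\sigma_j,u(\sigma_j))\to(\nu,u)$. Then $\int\bar\nu\,dx\in\Lambda$ and $\mathbf A(\sigma_j)u\to0$. By (3), $\mathbf A(\nu)u=0$ and $\operatorname{div}(f_jB)\to0$ in $W^*$. For each row $B^i$ and each $\varphi\in C_0^\infty(\Omega)$, it follows that $\operatorname{div}(f_j\varphi B^i)\to0$ in $W_2^{-1}(R^n)$. As the $f_j$ are uniformly bounded, this extends to all $\varphi\in L_\infty(\Omega)$.

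Let $E$ be the set where $|B\xi|\ge\theta|\xi|$ for all $\xi$, with $\theta>0$. On $E$ each coordinate vector is a combination of the rows with bounded coefficients. Thus both $f_j1_E$ and its gradient tend to zero in $W_2^{-1}(R^n)$. By Plancherel's theorem $\|f_j1_E\|\to0$, so $\operatorname{var}\nu=0$ on $E$. ■

LEMMA 3.3. *If $(\nu_j,u_j)\in\mathcal X$ and $\nabla u_j$ converges in measure, then $u_j$ converges in $W$. Consequently a subsequence of the pairs converges in $\mathcal X$.*

PROOF. By approximation we may assume that $\nu_j=\sigma_j\in\mathcal S$. The bounded sequence $u_j$ converges weakly to some $u$, and $|u_j-u|+|\nabla(u_j-u)|\rightharpoonup0$ in $L_2$. By 2° and 3°, for a fixed $k\in L_2(\Omega)$,

$$c_0\|u_j-u\|_W^2\le-\langle\mathbf A(\sigma_j)u,u_j-u\rangle\le\int_\Omega k\,(|u_j-u|+|\nabla(u_j-u)|)\,dx\to0.\qquad■$$

We recall the principle of Stegall (1978), see also Phelps (1993, Chapter 5), in the case of a weakly compact convex subset of a Banach space. If a real function on such a set is bounded below and lower semicontinuous for the norm, then it attains its minimum after the addition of a suitable continuous linear functional of arbitrarily small norm.

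LEMMA 3.4. *Let $\Psi:\mathcal X\to R$ be bounded and continuous. There are fields $E\in L_\infty(\Omega;\mathbb M)$ of arbitrarily small norm such that $\Psi(\nu,u)-\int E\cdot\nabla u\,dx$ attains its minimum on $\mathcal X$.*

PROOF. The gradients of the states in $\mathcal X$ lie in a closed ball of $L_2$, which is weakly compact in $L_1$. To such a gradient $\nabla u$ assign the value $\min\{\Psi(\nu,u):(\nu,u)\in\mathcal X\}$. To the other points of the ball assign $1+\sup\Psi$. By Lemma 3.3 this function is lower semicontinuous in $L_1$, so Stegall's principle applies. For small $E$, the minimum point is the gradient of a state. ■

## 4. Tilted laminates

Let $\psi(\zeta)=(1+|\zeta|^2)^{1/2}$, so that $|\psi'|\le1$, and put

$$d(v,u)=\int_\Omega[\psi(\nabla v)-\psi(\nabla u)-\psi'(\nabla u)\cdot\nabla(v-u)]\,dx.$$

Write $D=\nabla(v-u)$. The integrand is nonnegative, and where $|\nabla u|\le R$ it is at least $c(R)\min(|D|^2,|D|)$ with $c(R)>0$. In particular, $d(v_j,u)\to0$ implies $\nabla v_j\to\nabla u$ in measure.

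In this section we fix $(\nu,u)\in\mathcal X$, $R\ge1$, and $H$ with $\|H\|\le R$. We omit the argument $x$, write $B=B(x,\nabla u)$, and set

$$\Omega_\nu=\{\operatorname{var}\nu>0\},\qquad Z=\{x\in\Omega_\nu:\ |\nabla u|\le R,\ \ 1/R\le|B|\le R\}.$$

The constants $C$, and those in $O(\cdot)$, depend only on $R$ and the data of Section 2. They do not depend on $(\nu,u)$ or $H$.

Let $r=d(v,u)^{1/2}$. Splitting $Z$ according to whether $|D|\le1$, we get for bounded $f\ge0$

$$\int_Zf|D|\,dx\le C\|f\|_{L_2(Z)}\,r+C(\sup f)\,r^2.\tag{4}$$

By Lemma 3.2 there is a measurable unit field $\xi$ with $B\xi=0$ on $\Omega_\nu$. For $s\in\operatorname{co}K$ define

$$L(s)=A_\zeta(s,\nabla u),\qquad N(s)p=(L(s)[p\otimes\xi])\xi\quad(p\in R^m).$$

The second inequality in 3° extends to $\operatorname{co}K$, so the matrices $N(s)$ and $N(s)^{-1}$ are uniformly bounded.

Varying the direction of a layer is a classical source of optimality conditions, see Lurie (1993). We need an estimate of second order.

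LEMMA 4.1. *For every $t\in(0,1)$ there are $\sigma\in\mathcal S$, a Lipschitz map $w$ with compact support in $\Omega$, and measurable $p:\Omega\to R^m$, $P:\Omega\to\mathbb M$ vanishing outside $Z$, such that*

$$|\nabla w|+|p|+|P|\le C,\qquad|w|\le t^2,\qquad\|\nabla w-p\otimes\xi-tP\|\le t^2,\tag{5}$$

$$\|p\|^2\ge C^{-1}\int_Z\operatorname{var}\nu\,dx-t,\tag{6}$$

$$\|u(\sigma)-u-tw\|_W\le Ct^2,\qquad J_H(\sigma)\le J_H(\nu,u)+Ct^2.\tag{7}$$

PROOF. On $Z$ choose a measurable unit field $e\perp\xi$ with $|Be|\ge|B|/\sqrt n$, and put

$$\alpha(s)=-(s-\bar\nu)N(s)^{-1}Be,\qquad Y(s)=L(s)[\alpha(s)\otimes\xi].$$

Outside $Z$ let $e,\alpha,Y$ vanish. A bar denotes the mean with respect to $\nu_x$. Then

$$Y(s)\xi=-(s-\bar\nu)Be,\qquad\bar Y\xi=0,\tag{8}$$

and $C^{-1}|s-\bar\nu|\le|\alpha(s)|\le C$ on $Z$.

First apply Lemma 3.1 to the uniform measure on $\{-1,1\}$ and the direction $\xi$. We obtain functions $\chi_k=\pm1$ and maps $w'_k$ such that

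$$\chi_k\rightharpoonup0,\qquad\operatorname{div}(\chi_k\bar Y)\to0\ \text{ in }W^*,\qquad\|\nabla w_k'-\chi_k\bar\alpha\otimes\xi\|\to0.$$

For fixed $k$, apply it again to $\nu$ and the tilted direction $\xi_k=\xi+t\chi_ke$. We obtain $\sigma_{kj}\in\mathcal S$ and $w''_{kj}$ such that

$$\|\nabla w''_{kj}-\chi_k(\alpha(\sigma_{kj})-\bar\alpha)\otimes\xi_k\|\to0\qquad(j\to\infty).$$

Put

$$\sigma=\sigma_{kj},\quad w=w'_k+w''_{kj},\quad p=\chi_k\alpha(\sigma),\quad P=(\alpha(\sigma)-\bar\alpha)\otimes e.$$

Below, $t$ is fixed and $o(1)$ refers to the limit $j\to\infty$ followed by $k\to\infty$. In this limit $w\to0$ uniformly, $\|\nabla w-p\otimes\xi-tP\|\to0$, and $\|p\|^2\to\iint|\alpha|^2d\nu_x\,dx$. Thus (5) and (6) hold for large $k$ and $j$.

By Taylor's formula we have, in $L_2$,

$$A(\sigma,\nabla u+t\nabla w)-A(\bar\nu,\nabla u)=F(\sigma)+t\chi_k\bar Y+O(t^2)+o(1),$$

where

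$$F(s)=1_{\Omega_\nu}(s-\bar\nu)B+t\chi_k(Y(s)-\bar Y).$$

The field $F$ has zero mean. By (8), the terms of first order in $F\xi_k$ cancel:

$$F(s)\xi_k=t^2(Y(s)-\bar Y)e.$$

Lemma 3.1(ii) applies to $F-(F\xi_k)\otimes\xi_k/|\xi_k|^2$, which differs from $F$ by $O(t^2)$. Hence the divergence of the above difference of fluxes is $O(t^2)+o(1)$ in $W^*$.

Next, with derivatives taken at $(\sigma,u,\nabla u)$, we have in $L_2$

$$a(\sigma,u+tw,\nabla u+t\nabla w)=a(\sigma,u,\nabla u)+t\chi_k\,a_\zeta[\alpha(\sigma)\otimes\xi]+O(t^2)+o(1).$$

The first term on the right converges weakly to its $\nu$-mean. As $j\to\infty$, the second converges weakly to $\chi_k$ times a function independent of $k$, and this tends weakly to zero as $k\to\infty$. The same argument applies to $g$, in $L_1$. Also $\int H\cdot\nabla w\,dx=o(1)$. For large $k$ and $j$ we therefore have

$$\|\mathbf A(\sigma)(u+tw)\|_{W^*}\le Ct^2,\qquad J_H(\sigma,u+tw)\le J_H(\nu,u)+Ct^2.$$

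Now (7) follows from (1) and the uniform Lipschitz continuity of $J_H(\sigma,\cdot)$ on bounded sets. ■

The next lemma says that a state can move in the direction $w$ only if the mean control changes.

LEMMA 4.2. *Let $t_k\to0$ and let $w_k$ satisfy (5) with $t=t_k$. Let $(\mu_k,v_k)\to(\mu,u)$ in $\mathcal X$, where $\mu$ may differ from $\nu$, and put $r_k=d(v_k,u)^{1/2}$. Then*

$$\limsup_{k\to\infty}\frac{\big|\int_\Omega\nabla w_k\cdot\nabla(v_k-u)\,dx\big|}{t_k+r_k}\le C\limsup_{k\to\infty}\|\bar\mu_k-\bar\mu\|_{L_2(Z)}.$$

PROOF. Put $\tau=\bar\mu_k-\bar\mu$, $\eta=\|\tau\|_{L_2(Z)}$ and $D=\nabla(v_k-u)$, and drop the index $k$. Let $L=L(\bar\mu)$ and $\beta_0=(N(\bar\mu)^T)^{-1}$.

Fix $\theta>0$. Choose a matrix field $\beta$, smooth on $R^n$ and independent of $k$, with $|\beta|\le C$ and $\|\beta-\beta_0\|_{L_2(Z)}\le\theta$. Constants marked by $\theta$ may depend on the smooth approximations, but not on $k$.

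Test the difference of the two state equations with $\beta w$. By (5),

$$\int_Z[A(\bar\mu+\tau,\nabla v)-A(\bar\mu,\nabla u)]\cdot(\beta p\otimes\xi+t\beta P)\,dx=O_\theta(t^2).$$

The expression in square brackets equals

$$LD+\tau B+O(|\tau||D|)+O(\min(|D|^2,|D|)).$$

Since $B\xi=0$, the term $\tau B$ contributes only $O(\eta t)$. Estimating the other terms by (4), we get

$$\Big|\int_ZD\cdot L^T[\beta_0p\otimes\xi]\,dx\Big|\le C(\eta+\theta)(t+r)+C_\theta(t+r)^2.\tag{9}$$

By the choice of $\beta_0$, the matrix $L^T[\beta_0p\otimes\xi]-p\otimes\xi$ annihilates $\xi$ for every $p\in R^m$. Its $i$-th row is therefore

$$\sum_lp^le^{il}=\sum_l\Theta^{il}(p^l\xi),\qquad\Theta^{il}=e^{il}\otimes\xi-\xi\otimes e^{il},$$

with bounded fields $e^{il}\perp\xi$ independent of $k$.

Approximate each $\Theta^{il}$ within $\theta$ in $L_2(Z)$ by a smooth skew-symmetric field bounded by $C$. Then replace $p^l\xi$ by $\nabla w^l$, using (5), and apply (2). With (4) this gives

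$$\Big|\int_ZD\cdot\big(L^T[\beta_0p\otimes\xi]-p\otimes\xi\big)\,dx\Big|\le C\theta r+C_\theta(t+r)^2.\tag{10}$$

Finally, (4) and (5) give $\int_\Omega D\cdot(\nabla w-p\otimes\xi)\,dx=O((t+r)^2)$. Combine this with (9) and (10), and divide by $t+r$, which tends to zero. Let $k\to\infty$ and then $\theta\to0$. ■

## 5. Proof of the theorem

Put $\rho(u)=\min(1,|B(x,\nabla u)|)$ and $y(\sigma)=\rho(u(\sigma))\,\sigma$.

DEFINITION 5.1. *For $\varepsilon>0$, let $\mathcal O_\varepsilon$ consist of those $H\in L_2(\Omega;\mathbb M)$ for which there is $\lambda>0$ with the following property. As $\sigma\in\mathcal S$ ranges over the set $\{J_H(\sigma)<V(H)+\lambda\}$, the states $u(\sigma)$ form a set of diameter at most $\varepsilon$ in $W$, and the functions $y(\sigma)$ are covered by finitely many balls of radius $\varepsilon$ in $L_2$.*

The states are bounded, so $|J_H-J_{H'}|\le C\|H-H'\|$. Hence $\mathcal O_\varepsilon$ is open in $L_2$. We have to prove that it is dense.

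DEFINITION 5.2. *Let $\kappa>0$. A field $H$ is $\kappa$-stable if there is an optimal pair $(\nu,u)$ such that*

$$J_H(\mu,v)\ge V(H)+\kappa\,d(v,u)\qquad\text{for all }(\mu,v)\in\mathcal X.$$

*Its centre, for this $\kappa$, is the field $H-\kappa\psi'(\nabla u)$.*

By Lemma 3.3, all minimizing sequences of states then converge to $u$, and every optimal pair has the state $u$. For a stable $H$ put

$$\Phi(H)=\inf\{\|\rho(u)\bar\mu\|^2:\ (\mu,u)\ \text{is optimal}\}.$$

We have $0\le\Phi(H)\le\Phi_*$, where $\Phi_*=|\Omega|\max_{s\in K}s^2$.

Stable fields are produced by the usual device of subtracting a convex function. Directly from the definition of $d$:

(S) If $(\nu,u)$ minimizes $J_G(\mu,v)-\kappa\int\psi(\nabla v)\,dx$ on $\mathcal X$, then $G+\kappa\psi'(\nabla u)$ is $\kappa$-stable, with optimal pair $(\nu,u)$ and centre $G$.

LEMMA 5.1. *Let $\varepsilon,M,R_0>0$ and $h_0\in(0,1)$. There is $h_*>0$ with the following property. Suppose that $H$ is $\kappa$-stable, $h_0<\kappa\le1$, $\|H\|\le R_0$ and $H\notin\mathcal O_\varepsilon$. Then for some $h\in[h_*,h_0]$ there is a $(\kappa-h)$-stable field $H'$ such that*

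$$\Phi(H')\ge\Phi(H)+Mh,$$

*and the two centres differ by at most $2h$ in $L_\infty$.*

PROOF. Here the constants depend only on the data, $\varepsilon$ and $R_0$.

*Step 1: an oscillating optimal pair.* Let $u$ be the optimal state for $H$. The condition on the diameter in Definition 5.1 holds for small $\lambda$, so the covering condition fails. Thus there is a minimizing sequence with $\|y(\sigma_k)-y(\sigma_l)\|\ge\varepsilon$ for $k\ne l$. A subsequence converges to an optimal pair $(\nu,u)$. Letting $l\to\infty$ and then $k\to\infty$ gives

$$2\int_\Omega\rho(u)^2\operatorname{var}\nu\,dx\ge\varepsilon^2.$$

The set where $|\nabla u|>R$ or $|B|>R$ has measure at most $C/R^2$. Where $|B|<1/R$, we have $\rho(u)<1/R$. We can therefore fix $R\ge\max(1,R_0)$, independently of $H$, so that the set $Z$ of Section 4 satisfies $\int_Z\operatorname{var}\nu\,dx\ge\varepsilon^2/4$.

Take $\sigma$ and $w$ from Lemma 4.1 and put $\ell(v)=\int\nabla w\cdot\nabla(v-u)\,dx$. By (5)–(7), $\ell(u(\sigma))\ge t/C$ for small $t$. Hence, with $\delta=C_1t$ and a sufficiently large constant $C_1$,

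$$J_H(\sigma)-V(H)-\delta\ell(u(\sigma))\le-2t^2.\tag{11}$$

Moreover, (4), (5) and boundedness of the states give

$$|\ell(v)|\le C\big(d(v,u)^{1/2}+t^2\big)\qquad\text{on }\mathcal X.\tag{12}$$

*Step 2: a family of perturbed problems.* Let $h_j=2^{-j}h_0$ for $0\le j\le q$, where $q$ is chosen at the end. From now on $t$ is small, in a way that may depend on $q$, $h_0$ and $H$. Put

$$F_j(\mu,v)=J_H(\mu,v)-V(H)-(\kappa-h_j)d(v,u)-\delta\ell(v),\qquad\Gamma_j=-\inf_{\mathcal X}F_j.$$

Stability gives $F_j\ge h_jd(v,u)-\delta\ell(v)$. By (11) and (12),

$$2t^2\le\Gamma_j\le Ct^2/h_j.\tag{13}$$

By Lemma 3.4 there is $E_j$ with $|E_j|\le t^3$ such that $F_j-\int E_j\cdot\nabla v\,dx$ has a minimum point $(\mu_j,v_j)$. Then $F_j(\mu_j,v_j)\le-\Gamma_j+Ct^3$. With $r_j=d(v_j,u)^{1/2}$, it follows that

$$h_jr_j^2+\Gamma_j-Ct^3\le\delta\ell(v_j)\le Ct(r_j+t^2).$$

For small $t$ this implies

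$$\Gamma_j\le2\delta\ell(v_j),\qquad t/C\le r_j\le Ct/h_j.\tag{14}$$

Evaluating $F_{j+1}$ at $(\mu_j,v_j)$, we also get

$$\Gamma_{j+1}\ge\Gamma_j-Ct^3+\tfrac12h_jr_j^2\ge\Gamma_j+\tfrac14h_jr_j^2\qquad(j<q).\tag{15}$$

By (S), the field

$$G_j=H-(\kappa-h_j)\psi'(\nabla u)+\delta\nabla w+E_j$$

is the centre of the $(\kappa-h_j)$-stable field $H_j=G_j+(\kappa-h_j)\psi'(\nabla v_j)$. For small $t$, it differs from the centre of $H$ by at most $2h_j$ in $L_\infty$. It remains to exclude the possibility that

$$\Phi(H_j)<\Phi(H)+Mh_j\qquad\text{for all }j\le q\text{ and all small }t.\tag{16}$$

*Step 3: the contradiction.* Assume (16). All optimal pairs for $H_j$ have the state $v_j$ and the same value of $F_j$. We may therefore choose $\mu_j$ so that

$$\|\rho(v_j)\bar\mu_j\|^2<\Phi(H)+Mh_j.$$

By (14) and Lemma 3.3, along a sequence $t\to0$ each pair $(\mu_j,v_j)$ converges in $\mathcal X$ to some $(\mu_j^0,u)$. This limit is optimal for $H$, because

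$$J_H(\mu_j,v_j)-V(H)\le r_j^2+\delta\ell(v_j)\to0.$$

Hence $\|\rho(u)\bar\mu_j^0\|^2\ge\Phi(H)$. Since $\bar\mu_j\rightharpoonup\bar\mu_j^0$ and $\rho(v_j)\to\rho(u)$ in $L_2$, we obtain

$$\limsup_{t\to0}\|\rho(u)(\bar\mu_j-\bar\mu_j^0)\|^2\le Mh_j.$$

On $Z$ we have $\rho(u)\ge1/R$. Lemma 4.2 and (14) now give $\ell(v_j)\le C(Mh_j)^{1/2}r_j$ for small $t$ in our sequence. By (14) and (15),

$$\Gamma_j^2\le Ct^2Mh_jr_j^2\le C_2Mt^2(\Gamma_{j+1}-\Gamma_j)\qquad(j<q).$$

Fix such a $t$ and put $\gamma_j=\Gamma_j/(C_2Mt^2)$. Together with (13), we have

$$\gamma_0\ge\frac2{C_2M},\qquad\gamma_{j+1}\ge\gamma_j+\gamma_j^2,\qquad\gamma_q\le\frac{C\,2^q}{C_2Mh_0}.$$

The first two inequalities imply that $\gamma_j\ge2$ after at most $1+(C_2M)^2$ steps. From then on $\gamma_{j+1}\ge3\gamma_j$. This contradicts the third inequality if $q$ is large enough, depending only on the data and on $\varepsilon,M,R_0,h_0$. The lemma follows with $h_*=h_q$. ■

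PROOF OF THEOREM 2.1. Fix $H^0\in L_2(\Omega;\mathbb M)$, $\varepsilon>0$ and $\kappa_0\in(0,1)$. By Lemma 3.4 and (S), there is a $\kappa_0$-stable field whose centre is within $\kappa_0$ of $H^0$ in $L_\infty$. Put

$$h_0=\kappa_0/4,\qquad M=1+2\Phi_*/\kappa_0,\qquad R_0=\|H^0\|+3|\Omega|^{1/2}.$$

Apply Lemma 5.1 repeatedly, as long as the current field $H$ lies outside $\mathcal O_\varepsilon$ and the current constant satisfies $\kappa>\kappa_0/2$. Every field obtained satisfies

$$\|H-H^0\|_{L_\infty}\le\kappa_0+2(\kappa_0-\kappa)+\kappa\le3\kappa_0,$$

and so $\|H\|\le R_0$.

Each step lowers $\kappa$ by at least $h_*$, so the process stops. It cannot reach $\kappa\le\kappa_0/2$, since $\Phi$ would then have increased by at least $M\kappa_0/2>\Phi_*$. Hence it stops at a field $H\in\mathcal O_\varepsilon$.

Since $\mathcal O_\varepsilon$ is open in $L_2$, we may mollify $H-H^0$, keeping its bound $3\kappa_0$. Thus every $H^0$ can be moved into $\mathcal O_\varepsilon$ by a continuous field of arbitrarily small uniform norm. It follows that $X\cap\mathcal O_\varepsilon$ is open and dense in $X$. By Baire's theorem, $X\cap\bigcap_k\mathcal O_{1/k}$ is a dense $G_\delta$ set. Let $H$ belong to it.

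By Definition 5.1, all minimizing sequences of states converge to one element $u_H$. This is (b). Along any minimizing sequence, the functions $y(\sigma_k)$ are precompact in $L_2$. Pass to a subsequence with $\sigma_k\to\nu$. Then $(\nu,u_H)$ is optimal and $\int\rho(u_H)^2\operatorname{var}\nu\,dx=0$. So $\nu_x=\delta_{\sigma(x)}$ on $\Omega_H$ for a $K$-valued function $\sigma$, and $\sigma_k\to\sigma$ in $L_2(\Omega_H)$.

On $\Omega\setminus\Omega_H$ we use Lyapunov's theorem in the following form: a measurable, integrably bounded multifunction with compact values in $R^2$ has the same integral as its convex hull (Castaing and Valadier, 1977). Apply it to $x\mapsto\{(s,g(x,s,u_H,\nabla u_H)):s\in K\}$. It extends $\sigma$ to a $K$-valued function on $\Omega$ with

$$\int_\Omega\sigma\,dx=\int_\Omega\bar\nu\,dx,\qquad J_H(\sigma,u_H)=J_H(\nu,u_H).$$

By 4°, $\mathbf A(\sigma)u_H=\mathbf A(\nu)u_H=0$. This proves (a) and (c).

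If $m<n$, Lemma 3.2 shows that $\mathcal X$ is the admissible set of the convexified problem. Each optimal pair is the limit of a minimizing sequence. It therefore has the state $u_H$ and consists of Dirac measures on $\Omega_H$. The average of two such pairs is again optimal, so they agree on $\Omega_H$. This proves (d). ■

PROOF OF COROLLARY 2.1. Replace $g$ by $g+|\zeta|^2$ and take $H=2\nabla u_d$. The functional $J_H$ depends only on the orthogonal projection of $H$ onto $\{\nabla v:v\in W\}$. Hence $\{u_d:2\nabla u_d\in\mathcal O_\varepsilon\}$ is open and dense in $W$, and the preceding argument applies. ■

## 6. Optimal control for conductors and elastic bodies, and counterexamples

EXAMPLE 6.1. Let $K\subset(0,\infty)$ be compact and let $f\in W^*$. Minimize

$$\int_\Omega\sum_{i=1}^m|\nabla u^i-\nabla u_d^i|^2dx$$

subject to $\sigma\in\mathcal S$, $u\in W$ and $-\operatorname{div}(\sigma\nabla u^i)=f^i$ for $i=1,\dots,m$.

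By Corollary 2.1, an optimal control exists for a generic target, for all $m$ and $n$. For $m=1$ and $K=\{\alpha,\beta\}$ this is the problem of Tartar (1994). For $n\ge2$, statement (d) shows that his generic optimal laminate is a pure phase almost everywhere on $\{\nabla u\ne0\}$.

The theorem also gives information for the convex set $K=[\alpha,\beta]$. If $m<n$, the generic optimal coefficient takes only the values $\alpha$ and $\beta$ on $\{\nabla u\ne0\}$. Indeed, the Young measure on $\{\alpha,\beta\}$ with the same mean solves the convexified problem, and (d) applies.

EXAMPLE 6.2. Let $m=n$ and $K=\{0,1\}$, and let $\mathsf C_0,\mathsf C_1$ be positive definite elasticity tensors. They need not be isotropic or ordered. The state equation is

$$-\operatorname{div}\big[((1-\sigma)\mathsf C_0+\sigma\mathsf C_1)\,\tfrac12(\nabla u+\nabla u^T)\big]=f.$$

Assumption 3° follows from positive definiteness and Korn's inequality. Theorem 2.1 applies, with or without a volume constraint, when $g$ describes the compliance or a quadratic deviation of the displacement, the strain or the stress.

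REMARK 6.1. Examples 3.1 and 3.2 of Raitums (1994) satisfy 1°–4°. In them convexification lowers the price, and this persists for small $H$, since both prices are continuous in $H$. Generic existence thus holds also where convexification fails. For $m<n$, on the other hand, the generic optimal control solves the convexified problem. This is the situation in which that paper derives the integral maximum principle.

The last two examples show the limits of Theorem 2.1. In both, $\Omega=(0,1)^2$, $m=1$, there is no integral constraint, and the cost is $\int|\nabla u-G|^2dx$, which corresponds to $H=2G$. Let $u_G\in W$ solve $\Delta u_G=\operatorname{div}G$. Up to a constant, the cost equals $\|u-u_G\|_W^2$.

EXAMPLE 6.3 (continuous fields cannot be replaced by $C^1$ fields). Let $K=\{-1,1\}$ and let the state equation be $\Delta u=\partial\sigma/\partial x_1$. Assumptions 1°–4° hold. Take any $G$ in the open set

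$$\{G\in C^1(\bar\Omega;R^2):\ 0<\max|\operatorname{div}G|<1\}.$$

The function $\int_0^{x_1}\operatorname{div}G(y,x_2)\,dy$ takes values in $[-1,1]$, so it is the mean of a Young measure $\nu$ on $K$. By Lemma 3.2, $(\nu,u_G)\in\mathcal X$.

An optimal control would therefore have the state $u_G$ and satisfy $\partial\sigma/\partial x_1=\operatorname{div}G$. It would be continuous, hence constant, on almost every horizontal line. This forces $\operatorname{div}G=0$. So no optimal control exists.

EXAMPLE 6.4 (the scalar control cannot be replaced by a vector control with three values). Let $k_1,k_2,k_3$ be the vertices of an equilateral triangle inscribed in the unit circle. Let $U\subset\Omega$ be an open set with $|U|<1$ which contains every segment with rational endpoints in $\Omega$. Such sets are familiar from eikonal equations with measurable data. Put $b=1$ on $U$ and $b=2$ elsewhere. The state equation is

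$$\Delta u=\operatorname{div}(b\sigma),\qquad\sigma(x)\in\{k_1,k_2,k_3\}.$$

We show that there is no optimal control whenever $\gamma=\|G\|_{L_\infty}<1/2$.

The field $G/b$ takes values in the triangle and has the state $u_G$. Write it as $\lambda k_1+(1-\lambda)k'$, with measurable $\lambda(x)\in[0,1]$ and $k'(x)\in[k_2,k_3]$. Apply Lemma 3.1(ii) twice with $K=\{0,1\}$, first with $\xi\perp k_1-k'$ and then with $\xi\perp k_2-k_3$. This gives admissible controls whose states tend to $u_G$.

An optimal control would thus satisfy $\operatorname{div}(b\sigma-G)=0$. Then $b\sigma-G$ is the rotated gradient of a Lipschitz function $\varphi$. On the open set $U$ we have $|\nabla\varphi|\le1+\gamma$. Hence $|\varphi(x)-\varphi(x')|\le(1+\gamma)|x-x'|$ for rational points, and by continuity for all points of $\Omega$. But on $\Omega\setminus U$, which has positive measure, $|\nabla\varphi|\ge2-\gamma>1+\gamma$. This is a contradiction.

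Example 6.4 concerns $X=C(\bar\Omega)$ and $X=L_\infty(\Omega)$. We do not know whether generic existence holds for arbitrary vector controls when $X=L_2(\Omega)$.
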